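# On the Approximation Threshold of Data-Aware Global Explanations for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lv and Chen explain a graph neural network (GNN) by a set of subgraphs that maximizes its average prediction score plus a coverage term, less penalties for size and for wrong-class occurrences. Their approximation guarantee is exponentially small in the number $n$ of candidate subgraphs. We determine how far it can be improved when the candidates are listed explicitly and, as in their problem definition, the output has no size budget.

For a GNN with $K\ge5$ classes, the best polynomial-time ratio, unless P = NP, is exactly
$$\rho_K=\frac1{1+(1-1/K)\Delta^*},\qquad \Delta^*=\min_{x>1}\frac{\big(\sqrt{x/(1-e^{-x})}-1\big)^2}{x-1}\approx0.2713 .$$
The worst case over all $K$ is therefore $0.7866$. A deterministic algorithm comes within any $\varepsilon>0$ of this ratio, and exceeding it is NP-hard even for a fixed one-layer GNN on unions of cycles. For $K=2,3,4$ we obtain the exact thresholds $0.8802$, $0.8468$ and $0.8309$ when the penalties are absent, or when the benchmark uses at most a tenth of the candidates. Otherwise these values remain upper bounds and we achieve $0.826-\varepsilon$. With randomization, the guarantees extend from coverage to all non-negative monotone submodular functions.

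## 1 INTRODUCTION

A global explanation of a GNN is a collection of patterns that summarizes when the model predicts a class [18]. Lv and Chen [13] ask for patterns that the model recognizes, that occur in the data, and that rarely occur in other classes. Their DAG-Explainer maximizes a single objective that combines these requirements. Recognition enters as an *average* of scores, so the objective is neither monotone nor submodular. They analyze the RandomGreedy algorithm [3] through weak submodularity [14] and obtain a ratio that decays like $e^{-n/2}$ at best.

It is natural to ask what the best possible ratio is. Their hardness argument places the objective in a class that contains NP-hard problems, and it gives no bound on the ratio. Three simple ways of selecting explanations show what is at stake.

**Case 1. The output has the size of the optimum.** Once the size is guessed, the average is linear, and the algorithm of Sviridenko, Vondrák and Ward [15] gives $1-1/e-\varepsilon\approx0.632$. This is the best guarantee we know how to derive directly from earlier work. Coverage is the bottleneck.

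**Case 2. The output is larger than the optimum.** Taking $x$ times as many patterns recovers a $1-e^{-x}$ fraction of the optimal coverage. However, the extra patterns may have low scores, and they dilute the average.

**Case 3. The output is a single pattern.** The highest-scoring pattern has an average at least as good as the optimum's, but it may cover almost nothing.

The average thus acts as a soft budget, and neither $1-1/e$ nor $1$ is the answer. Its effect depends on the classifier, because a pattern predicted as one of $K$ classes has score at least $1/K$. We show that the right strategy is to take the better of Case 3 and a version of Case 2 with $x\approx2$. Our contributions are as follows.

- We define constants $\rho_K$ and give a deterministic algorithm with ratio $\min\{\rho_K,0.826\}-\varepsilon$ for all weights in the objective (Theorem 2.7). The ratio is $\rho_K-\varepsilon$ if $K\ge5$, if the penalties are absent, or against sets of at most $n/10$ candidates.
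- We prove that $\rho_K+\varepsilon$ is NP-hard for every $K\ge2$, even against such small sets and without penalties (Theorem 3.2). The reduction outputs actual graphs, and the GNN is fixed.
- We extend the algorithm to value oracles. Unconstrained maximization of an average of positive scores plus a non-negative monotone submodular function has threshold $0.7866$, unless NP = RP (Theorem 2.8).
- We show that RandomGreedy with budget $k=\lceil(n+1)/2\rceil$ has worst-case ratio $\Theta(1/n)$ when the weights are unrestricted (Proposition 3.3). A constant ratio therefore requires a different algorithm.

| Classes $K$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| NP-hard above $\rho_K$ | .8802 | .8468 | .8309 | .8217 | .8037 | .7866 |
| Achieved in general | .826 | .826 | .826 | .8217 | .8037 | .7866 |
| Achieved without penalties, or against sets of size $\le n/10$ | .8802 | .8468 | .8309 | .8217 | .8037 | .7866 |

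**Table 1:** Approximation ratios, rounded and up to an arbitrarily small $\varepsilon$.

## 2 OPTIMAL APPROXIMATION OF DATA-AWARE GLOBAL EXPLANATIONS

We first recall the problem, then study the effect of enlarging a fractional solution, and finally present the algorithm.

### 2.1 Preliminaries

A GNN assigns each graph a probability vector over $K\ge2$ classes and predicts the most probable class. Fix a dataset $\mathcal I$, in which graphs may repeat, and a target class. The *candidates* are the subgraphs of dataset graphs that the GNN assigns to the target class. They form a set $C$ of size $n\ge2$.

The *score* $w_e$ of a candidate $e$ is its probability for the target class. Hence $w_e\in[\theta,1]$, where $\theta=1/K$. The set $support(e)$ consists of the dataset graphs that contain $e$ and are predicted as the target class. The set $denial(e)$ consists of the other dataset graphs that contain $e$. Candidates, scores, supports and denials are given as input.

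**Definition 2.1** ([13, Definition 2.4]). Given $\lambda_1,\lambda_2,\lambda_3\ge0$, find a non-empty $E\subseteq C$ that maximizes
$$J(E)=\frac{\sum_{e\in E}w_e}{|E|}+\lambda_1\frac{\big|\bigcup_{e\in E}support(e)\big|}{|\mathcal I|}+\lambda_2\Big(1-\frac{\sum_{e\in E}|denial(e)|}{|\mathcal I|\,n}\Big)+\lambda_3\Big(1-\frac{|E|}n\Big).$$

Write $F(E)$ for the first term and $h(E)$ for the second. The last two terms add up to
$$P(E)=\Lambda-\sum_{e\in E}c_e,\qquad\text{where }\Lambda=\lambda_2+\lambda_3\text{ and }0\le c_e\le\Lambda/n .$$
Let $e^*$ be a candidate of maximum score $W$. Then
$$J(\{e^*\})\ge W+\Lambda-\Lambda/n.\tag{1}$$

For a non-zero $v\in[0,1]^C$, put $|v|=\sum_ev_e$ and $\mu(v)=w\cdot v/|v|$. Let $H(v)$ be the expected value of $h$ on a random set that contains each $e$ independently with probability $v_e$. We extend $J$ to fractional points by
$$\Phi(v)=\mu(v)+H(v)+\Lambda-c\cdot v .$$
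Throughout the paper,
$$q(x)=1-e^{-x},\qquad r(x)=\frac x{q(x)},\qquad \Delta(x)=\frac{(\sqrt{r(x)}-1)^2}{x-1}\quad(x>1).$$
We omit the argument $x$ when it is clear.

### 2.2 Properties of Stretched Solutions

Let $o\in[0,1]^C$ have $|o|=s\ge1$, and let $x>1$. The *$x$-stretch* of $o$ is the vector $y$ with
$$y_e=\max\{o_e,\;1-e^{-xo_e}\}.$$
It satisfies $o\le y\le xo$. The second entry of the maximum raises coverage. The first keeps high-scoring candidates from losing mass.

Define the normalized deficit of a candidate, and its average under $v$, by
$$d_e=\frac{W-w_e}{(1-\theta)W}\in[0,1],\qquad u(v)=\frac{d\cdot v}{|v|}.$$
Then $\mu(v)=W-(1-\theta)Wu(v)$. We measure the cost of stretching by
$$A=\frac{u(y)}{q}-u(o),\qquad B=\frac1n\sum_e\Big(\frac{y_e}q-o_e\Big).$$
Here $A$ accounts for dilution and $B$ for the penalties.

**Lemma 2.2.** *Suppose that $H(y)\ge q\bar h$ for some number $\bar h$, and that*
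$$1/\alpha\ \ge\ \max\{1/q,\ \ 1+(1-\theta)A,\ \ 1+B\}.\tag{2}$$
*The last entry may be omitted if $\Lambda=0$. Then*
$$\max\{J(\{e^*\}),\ \Phi(y)-\Lambda/n\}\ \ge\ \alpha\big(\mu(o)+\bar h+\Lambda-c\cdot o\big)-\Lambda/n .$$

*Proof.* Let $\pi=\alpha/q\in(0,1]$. By (1), the left side is at least
$$(1-\pi)(W+\Lambda)+\pi\Phi(y)-\Lambda/n .$$
We bound the three components separately. For the average,
$$(1-\pi)W+\pi\mu(y)=\alpha\mu(o)+W\big(1-\alpha-\alpha(1-\theta)A\big)\ge\alpha\mu(o).$$
For the coverage, $\pi H(y)\ge\alpha\bar h$. For the penalties, every $y_e/q-o_e$ is non-negative and $c_e\le\Lambda/n$, so
$$\Lambda-\pi\,c\cdot y\ \ge\ \alpha(\Lambda-c\cdot o)+\Lambda(1-\alpha-\alpha B)\ \ge\ \alpha(\Lambda-c\cdot o).\qquad\square$$

The function $\Delta$ arises from an elementary inequality. For $x>1$, $u\in[0,1]$ and $z=1+(x-1)u$,
$$\frac{ru}{1+(x-1)u}-u=\frac{r+1-z-r/z}{x-1}\le\Delta(x).\tag{3}$$
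The left side increases in $u$ while $z\le\sqrt r$, and equality holds when $z=\sqrt r$.

**Lemma 2.3.** *Write $u=u(o)$.*

*(a) $u(y)\le\dfrac{xu}{1+(x-1)u}$, and hence $A\le\Delta(x)$.*

*(b) If $|y|\le(1+b)s$, then $u(y)\le\dfrac{u+b}{1+b}$.*

*(c) $B\le\max\Big\{\dfrac1q-1,\ \dfrac{r-1-\ln r}x\Big\}$.*

*(d) Let $\sigma\in(0,1)$ satisfy $x(1-\sigma)\ge1$ and $xe^{-x\sigma}\ge1$. If $s\ge\sigma n$, then $|y|\le s\,q(x\sigma)/\sigma$. If $s\le\sigma n$, then $B\le q(x\sigma)/q(x)-\sigma$. The last bound is non-decreasing in $x$.*

*Proof.* Since $o\le y\le xo$, we have $d\cdot y\le xus$ and $(\mathbf 1-d)\cdot y\ge(1-u)s$. These two quantities add up to $|y|$. This gives the first bound in (a), and (3) gives the second. Part (b) follows from $1-u(y)\ge(1-u)s/|y|$.

For (c), a coordinate with $y_e=o_e$ contributes at most $1/q-1$. The concave function $t\mapsto q(xt)/q(x)-t$ is maximized when $e^{-xt}=1/r$, where its value is $(r-1-\ln r)/x$.

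For (d), let $T(t)=q(x\sigma)+xe^{-x\sigma}(t-\sigma)$ be the tangent of $t\mapsto q(xt)$ at $\sigma$. By concavity, $T(t)\ge q(xt)$, and in particular $T(0)\ge0$. The condition $x(1-\sigma)\ge1$ gives $T(1)\ge1$, so $T(t)\ge t$ on $[0,1]$. Thus $y_e\le T(o_e)$ and $|y|\le nT(s/n)$.

The function $T(t)/t$ is non-increasing, because $T(0)\ge0$. The function $T(t)/q(x)-t$ is increasing, because $T$ has slope at least $1$. Comparing $t=s/n$ with $t=\sigma$ proves both bounds. Finally,
$$x\frac{\partial}{\partial x}\ln\frac{q(x\sigma)}{q(x)}=\frac{x\sigma}{e^{x\sigma}-1}-\frac x{e^x-1}\ge0,$$
since $t/(e^t-1)$ is decreasing. $\square$

### 2.3 The Threshold

The first two entries of (2) suggest the following constant.

**Definition 2.4.** For $\theta=0$ or $\theta=1/K$, let
$$\rho(\theta)=\sup_{x>1}\ \min\Big\{q(x),\ \frac1{1+(1-\theta)\Delta(x)}\Big\}.$$
We write $\rho_K=\rho(1/K)$ and $\rho_\infty=\rho(0)$.

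The same constant arises from a family of hard instances. Suppose that $s$ candidates of score $\theta$ cover the dataset, but that an efficient algorithm can cover only a $q(t)$ fraction with $ts$ of them. Add $ps$ candidates of score $1$ that cover nothing, and give coverage the weight $\lambda$. The benchmark value $U$ and the algorithm's value $V(t)$ are then
$$U=\theta+(1-\theta)\frac p{p+1}+\lambda,\qquad V(t)=\theta+(1-\theta)\frac p{p+t}+\lambda q(t).\tag{4}$$
The next lemma shows that the two viewpoints agree.

**Lemma 2.5.** *The supremum in Definition 2.4 is attained at a point $x_\theta$, and there are $p,\lambda>0$ such that $\max_{t\ge0}V(t)=\rho(\theta)U$. Moreover:*

*(a) If $\theta\le1/3$, then $x_\theta=x^*\in(1.99,2)$ is a minimizer of $\Delta$, and $\rho(\theta)=1/(1+(1-\theta)\Delta^*)$. Here $\Delta^*=\Delta(x^*)$ satisfies $0.27129<\Delta^*<0.27131$.*

*(b) If $\theta=1/2$, then $x_\theta\in(2.12,2.13)$ solves $\Delta(x)=2/(e^x-1)$, and $\rho(\theta)=q(x_\theta)$.*

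The proof is in Section 6.1. Numerically, $x^*\approx1.9938$ and $x_{1/2}\approx2.1219$.

### 2.4 Optimizing the Objective

We adapt pipage rounding [2, 4] to the average. The only new point is the last fractional coordinate, which changes the denominator.

**Lemma 2.6.** *Given $y\in[0,1]^C$ with $|y|\ge1$, one can find in polynomial time a non-empty set $E$ with $|E|\le\lceil|y|\rceil$ and $J(E)\ge\Phi(y)-\Lambda/n$.*

*Proof.* While two coordinates are fractional, consider the line on which their sum and all other coordinates are fixed. On this line $|y|$ is constant, so $\mu$ is linear. The function $H$ is convex on it, by submodularity of $h$. Move to the better endpoint of the line in the cube. This makes a coordinate integral and does not decrease $\Phi$. For coverage functions, $H$ can be evaluated exactly.

If no fractional coordinate remains, we are done. Otherwise, let $f$ be the last one, with value $z$. Let $T$ be the set of coordinates equal to $1$, which is non-empty since $|y|\ge1$. Then
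$$\mu=w_f+\frac{|T|\,(F(T)-w_f)}{|T|+z},$$
and the other terms of $\Phi$ are linear in $z$.

If $w_f\le F(T)$, then $\Phi$ is convex in $z$, so one of $T$ and $T\cup\{f\}$ has value at least $\Phi$. If $w_f>F(T)$, then $\mu$ and $H$ are non-decreasing in $z$, so $J(T\cup\{f\})\ge\Phi-c_f$. Return the better of the two sets. $\square$

For each size $s$, we maximize the following function over $o\in[0,1]^C$ with $|o|=s$:
$$L(o)=\frac{w\cdot o}s+\frac{\lambda_1}{|\mathcal I|}\sum_{g\in\mathcal I}\min\Big\{1,\sum_{e:\,g\in support(e)}o_e\Big\}+\Lambda-c\cdot o.\tag{5}$$
This is a linear program, and its optimum is at least $J(O)$ for every set $O$ of size $s$.

> **Algorithm 1: Stretch-and-Round**
>
> 1. Start a list with all singletons.
> 2. For $s=1,\dots,n$, compute a maximizer $o$ of (5). For each $x\in\{x_\theta,7/4\}$, round the $x$-stretch of $o$ by Lemma 2.6 and add the result to the list.
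> 3. Return the set in the list with the largest value of $J$.

**Theorem 2.7.** *Fix $\varepsilon>0$. A deterministic polynomial-time algorithm for Definition 2.1 returns a set $E$ such that, for every non-empty $O\subseteq C$,*
$$J(E)\ge(\alpha-\varepsilon)J(O).$$
*Here $\alpha=\rho_K$ if $K\ge5$, if $\lambda_2=\lambda_3=0$, or if $|O|\le n/10$. In the remaining cases $\alpha=0.826$.*

*Proof.* We first analyze Algorithm 1 in exact arithmetic. Let $s=|O|$, let $o$ maximize (5), and let $\bar h$ be the second term of $L(o)$. Consider a graph $g$, and let $a$ be the total mass that $o$ puts on candidates whose support contains $g$. Independent sampling from the $x$-stretch covers $g$ with probability at least $1-e^{-xa}\ge q\min\{1,a\}$. Hence $H(y)\ge q\bar h$.

We now verify (2) for one of the two values of $x$. The choice will not depend on $o$. For $x=x_\theta$ and $\alpha=\rho(\theta)$, the first two conditions of (2) hold by Lemmas 2.3(a) and 2.5, so only $B$ needs attention. For $x=7/4$, Lemma 2.3(c) and direct evaluation give
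$$1/q<1.2104,\qquad B<0.2104,\qquad\Delta(7/4)<0.2765.\tag{6}$$

*Case i: $\Lambda=0$.* Take $x=x_\theta$. No condition on $B$ is needed.

*Case ii: $s\le n/10$.* Take $x=x_\theta\le2.13$. Lemma 2.3(d) with $\sigma=0.1$ gives
$$B\le\frac{q(0.213)}{q(2.13)}-0.1<0.118<\frac1{q(2.13)}-1\le\frac1{\rho(\theta)}-1 .$$

*Case iii: $\theta\le1/5$ and $s\le0.283n$.* Take $x=x^*<2$. Lemma 2.3(d) with $\sigma=0.283$ gives
$$B\le\frac{q(0.566)}{q(2)}-0.283<0.2169<(1-\theta)\Delta^*=\frac1{\rho(\theta)}-1 .$$

*Case iv: $\theta\le1/5$ and $s>0.283n$.* Take $x=7/4$. Since $1/\rho(\theta)>1.217$, the bounds (6) give the first and third conditions. It remains to show that $A\le\Delta^*$. Lemma 2.3(d) gives
$$|y|\le s\,q(0.49525)/0.283<1.381\,s .$$
By parts (a) and (b) of that lemma,
$$A\le\frac1q\min\Big\{\frac{1.75u}{1+0.75u},\ \frac{u+0.381}{1.381}\Big\}-u .$$
The bound from the first entry increases for $u\le0.508$, by (3) and $1.381<\sqrt{r}$. The bound from the second entry decreases in $u$, because $1.381q>1$. The two bounds agree at $u=0.508$. Therefore
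$$A\le\frac{0.889}{1.381\,q(7/4)}-0.508<0.2712<\Delta^* .$$

*Case v: $\theta\ge1/4$.* Take $x=7/4$ and $\alpha=0.826$, so that $1/\alpha>1.2106$. All three conditions follow from (6), since $\frac34\cdot0.2765<0.2104$.

In every case, Lemmas 2.2 and 2.6 give
$$J(E)\ge\alpha L(o)-\Lambda/n\ge\alpha J(O)-\Lambda/n .$$
By (1), $\Lambda/n\le J(E)/(n-1)$. Hence $J(E)\ge(1-1/n)\,\alpha J(O)$. Instances with $n=O(1/\varepsilon)$ are solved by enumeration.

Finite precision costs only $O(\varepsilon)$. The bounds used in Cases i–iii are continuous in $x$, so $x_\theta$ may be replaced by a nearby rational constant. Replace each $y_e$ by a rational upper approximation in $[0,1]$ with error at most $\varepsilon/n$. On $|y|\ge1$, every partial derivative of $\Phi$ is at least $-W-\Lambda/n\ge-J(\{e^*\})$. The loss is therefore at most $\varepsilon J(E)$. Rescaling $\varepsilon$ completes the proof. $\square$

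Lv and Chen also study an average plus a general non-negative submodular function [13, Theorem 2.9]. In the monotone case, our threshold carries over.

**Theorem 2.8.** *Replace $h$ by any non-negative monotone submodular function given by a value oracle. A randomized polynomial-time algorithm achieves the guarantees of Theorem 2.7 in expectation.*

*For arbitrary positive scores, it achieves $\rho_\infty-\varepsilon$, where $\rho_\infty=1/(1+\Delta^*)\approx0.7866$. Unless NP = RP, no randomized polynomial-time algorithm achieves $\rho_\infty+\varepsilon$, even for the objective $F+h$.*

The proof is in Section 6.1.

## 3 HARD INSTANCES

The instances in this section consist of a GNN and a dataset. The candidates are all connected subgraphs of the dataset that are predicted as the target class, taken up to label-preserving isomorphism. This is the kind of pattern produced by gSpan [17], the miner used in [13]. We impose no support threshold and no bound on pattern size.

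### 3.1 The GNN to Be Explained

Our graphs are disjoint unions of cycles. In each cycle, all nodes have label $0$ or all have label $1$. We speak of $0$-cycles and $1$-cycles. Fix rational numbers $1/K<w_0<w_1<1$.

The network has one GIN layer [16], max pooling, and a linear softmax classifier. Node $v$ starts with the feature $(1,\mathrm{label}(v))$. Summing over its closed neighborhood gives $(1+\deg v,\ m_v)$, where $m_v$ counts the labels equal to $1$. The layer outputs
$$\big(\mathrm{ReLU}(2-\deg v),\ m_v/3\big).$$
Let $(a_1,a_2)$ be the pooled vector, and note that $a_2\in[0,1]$. Choose $0<z_0<z_1$ with $e^{z_i}/(e^{z_i}+K-1)=w_i$. The target class receives the logit
$$z_0+(z_1-z_0)a_2-(z_1+1)a_1,$$
and every other class receives the logit $0$.

A non-empty union of cycles has $a_1=0$, so it is predicted as the target class. A path, including a single node, has $a_1\ge1$ and a negative logit, so it is not. Consequently:

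- the candidates are exactly the cycles in the dataset;
- an $i$-cycle has score $w_i$;
- the support of a cycle consists of the graphs that have it as a component;
- all denial sets are empty.

### 3.2 Hardness of Approximation

We use a strengthening of Feige's theorem [6], in the form stated by Ezra, Feldman and Schlesinger. A statement of this kind already appears in [7].

**Theorem 3.1** ([5, Proposition 3.2]). *Fix $M>1$ and $0<\eta<1/e$. The input is an integer $s$ and a family of subsets of an $N$-element universe, each of size $N/s$. It is NP-hard to distinguish the following cases.*

- *YES: some $s$ of the sets cover the universe.*
- *NO: for every $j\le Ms$, any $j$ sets cover at most a fraction $q(j/s)+\eta$ of the universe.*

If $M\ge\ln(1/\eta)$, the NO bound also holds for $j>Ms$, since it then exceeds $1$. We may assume that $s$ exceeds any given constant, since otherwise enumeration decides the instance. We may also assume that every element lies in some set. Note that $N\ge s$.

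**Theorem 3.2.** *For every $K\ge2$ and $\varepsilon>0$, there are a fixed one-layer GNN with $K$ classes and a fixed $\lambda_1$ with the following property. For $\lambda_2=\lambda_3=0$, it is NP-hard to find a set $E$ with*
$$J(E)\ge(\rho_K+\varepsilon)\max_{1\le|O|\le n/10}J(O).$$
*In particular, it is NP-hard to approximate Definition 2.1 within $\rho_K+\varepsilon$.*

*Proof.* Take $p$ and $\lambda$ from Lemma 2.5, and let $\eta>0$ be small. Use the network of Section 3.1 with $w_0\le\theta+\eta$ and $w_1\ge1-\eta$. Choose a positive rational $\lambda_1$ within $\eta$ of $\lambda$. Take an instance of Theorem 3.1 with $M\ge\ln(1/\eta)$ and $s\ge\max\{1,1/p\}/\eta$. Put $b=\lceil ps\rceil$.

Represent the $i$-th set by a $0$-cycle of length $i+2$. For each element of the universe, create one graph, namely the disjoint union of the cycles of the sets containing that element. To one fixed graph, add two further groups of cycles:

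- $b$ $1$-cycles, of lengths $3,\dots,b+2$;
- $10(s+b)$ $0$-cycles of distinct new lengths, as padding.

The dataset and its candidate list have polynomial size, and $n\ge10(s+b)$.

*YES case.* Select the $s$ cycles of the cover and all $b$ $1$-cycles. This set has at most $n/10$ members and covers the dataset. Since $b/(b+s)\ge p/(p+1)$, its value is at least $U-2\eta$.

*NO case.* Let $E$ contain $j$ $0$-cycles and $i\le b$ $1$-cycles. Since
$$\frac i{i+j}\le\frac b{b+j}\le\frac{ps+1}{ps+j}\le\frac p{p+j/s}+\eta,$$
we have
$$F(E)\le\theta+(1-\theta)\frac p{p+j/s}+2\eta .$$
The added cycles together cover one graph, which is a fraction $1/N\le\eta$ of the dataset. So $E$ covers at most a fraction $q(j/s)+2\eta$. By (4) and Lemma 2.5,
$$J(E)\le V(j/s)+(3+2\lambda)\eta\le\rho_KU+(3+2\lambda)\eta .$$

For small enough $\eta$, this is less than $(\rho_K+\varepsilon)(U-2\eta)$. The value of the returned set then distinguishes the two cases. $\square$

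The penalty terms change any value by at most $\Lambda$. The theorem therefore also holds for sufficiently small positive constants $\lambda_2$ and $\lambda_3$.

### 3.3 The Ratio of RandomGreedy

RandomGreedy [13, Algorithm 1] runs for $k$ rounds from the empty set, for which we put $J(\emptyset)=\Lambda$. In each round it collects the $k$ largest non-negative marginal gains, pads the pool to size $k$ with dummies, and picks uniformly from the pool.

**Proposition 3.3.** *Let $\mathrm{OPT}_k=\max_{|O|\le k}J(O)$. RandomGreedy always has expected value at least $\mathrm{OPT}_k/k$. For every $k\ge2$, there is a two-class instance with $n=2k-1$ on which every run has value at most $20\,\mathrm{OPT}_k/k$.*

*Proof.* For $|O|\le k$, we have $F(O)\le\sum_{e\in O}w_e$. Also $h$ is subadditive and $P$ is modular. Thus the initial marginal gains of the members of $O$ add up to at least $J(O)-\Lambda$. The first round gains at least $(J(O)-\Lambda)/k$ in expectation, and later rounds never decrease $J$. This proves the first claim.

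For the second, use Section 3.1 with $w_0=0.6$ and $w_1=0.9$. One dataset graph consists of $k$ $1$-cycles of distinct lengths. The other $k-1$ graphs are single $0$-cycles of distinct lengths. Set $\lambda_1=k/10$, $\lambda_2=0$ and $\lambda_3=1$, so that each covered graph is worth $0.1$.

Initially a $1$-cycle gains $1-1/n$ and a $0$-cycle gains $0.7-1/n$. The first pick is therefore a $1$-cycle. After it, another $1$-cycle gains $-1/n$, and a $0$-cycle gains $-0.15+0.1-1/n$. Nothing more is added, and the value is less than $2$. The $k-1$ $0$-cycles together have value more than $k/10$. $\square$

The growth of $\lambda_1$ is necessary in this example. For bounded $K$ and bounded weights, every non-empty set is a constant-factor approximation.

## 4 RELATED WORK

**Global explanations.** XGNN [18] generates patterns with high prediction scores. The objective studied here, and the idea of analyzing an average plus a submodular function, are due to Lv and Chen [13]. Their guarantee rests on the local submodularity ratios of Santiago and Yoshida [14]. We know of no earlier inapproximability bound for this objective.

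**Submodular maximization.** The closest algorithmic result is that of Sviridenko, Vondrák and Ward [15] for a monotone submodular function plus a linear function. Obtaining $1-e^{-x}$ from $x$ times the budget is classical, and Feldman and Kuhnle [8] study such trade-offs systematically. Filmus, Schwartz and Smal [10] show how the density of a cardinality constraint affects the ratio. In those problems the budget is prescribed. Here the average sets a price on extra elements, and that price depends on the solution. Han, Gómez and Prokopyev [12] study when ratios of linear functions are themselves submodular.

**Rounding and hardness.** Non-linear rounding of a covering linear program goes back to Goemans and Williamson [11]. Pipage rounding is from [2, 4], and our oracle algorithm uses measured continuous greedy [9]. With equal scores, Definition 2.1 is a case of MAX SAT with positive clauses and negated unit clauses, for which Ageev and Sviridenko [1] obtained $2\sqrt2-2$. Our reduction starts from Feige's construction [6], in the form of [5, 7]. What is new here is the dilution bound, its combination with the penalties, and the matching instance.

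## 5 CONCLUSION

With an explicit candidate list and no budget, data-aware global explanation has approximation threshold exactly $\rho_K$ for $K\ge5$. These thresholds decrease to $0.7866$ as $K$ grows. For fewer classes, $\rho_K$ is exact without penalties or against small explanation sets. We have not determined the threshold for $K\le4$ with arbitrary penalties and large optimal sets. It lies between $0.826$ and $\rho_K$.

## REFERENCES

[1] A. A. Ageev and M. I. Sviridenko. 1999. An 0.828-approximation algorithm for the uncapacitated facility location problem. *Discrete Applied Mathematics* 93.

[2] A. A. Ageev and M. I. Sviridenko. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8.

[3] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. 2014. Submodular maximization with cardinality constraints. In *SODA*.

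[4] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40.

[5] T. Ezra, M. Feldman, and M. Schlesinger. 2023. On the (in)approximability of combinatorial contracts. arXiv:2311.18425.

[6] U. Feige. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

[7] U. Feige, L. Lovász, and P. Tetali. 2004. Approximating min sum set cover. *Algorithmica* 40.

[8] M. Feldman and A. Kuhnle. 2025. Bicriteria submodular maximization. arXiv:2507.10248.

[9] M. Feldman, J. Naor, and R. Schwartz. 2011. A unified continuous greedy algorithm for submodular maximization. In *FOCS*.

[10] Y. Filmus, R. Schwartz, and A. V. Smal. 2024. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553.

[11] M. X. Goemans and D. P. Williamson. 1994. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics* 7.

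[12] S. Han, A. Gómez, and O. A. Prokopyev. 2020. Fractional 0-1 programming and submodularity. arXiv:2012.07235.

[13] G. Lv and L. Chen. 2023. On data-aware global explainability of graph neural networks. *PVLDB*.

[14] R. Santiago and Y. Yoshida. 2020. Weakly submodular function maximization using local submodularity ratio. In *ISAAC*.

[15] M. Sviridenko, J. Vondrák, and J. Ward. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42.

[16] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. 2019. How powerful are graph neural networks? In *ICLR*.

[17] X. Yan and J. Han. 2002. gSpan: Graph-based substructure pattern mining. In *ICDM*.

[18] H. Yuan, J. Tang, X. Hu, and S. Ji. 2020. XGNN: Towards model-level explanations of graph neural networks. In *KDD*.

## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proofs

**Proof of Lemma 2.5.** Substituting $u=1/(p+1)$ in (3) gives, for $t>1$ and $p\ge0$,
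$$\Delta(t)\ge\frac{r(t)}{p+t}-\frac1{p+1}.\tag{7}$$
Equality holds at $p=p(t)$, where $p(t)=\dfrac{t-1}{\sqrt{r(t)}-1}-1$.

*Step 1: maximizing $V$.* Suppose that $p,x>0$ satisfy $x+p>2$ and
$$p(e^x-1-x)\ge x^2.\tag{8}$$
Put
$$\ell=\frac{pe^x}{(p+x)^2},\qquad f(t)=\ell q(t)-\frac t{p+t}.$$
With $\lambda=(1-\theta)\ell$, the definitions (4) become
$$V(t)=1+(1-\theta)f(t),\qquad U=1+(1-\theta)\Big(\ell-\frac1{p+1}\Big).$$

The derivative $f'(t)$ has the sign of $\ell(p+t)^2e^{-t}-p$, which vanishes at $t=x$. The function $(p+t)^2e^{-t}$ increases up to $t=2-p<x$ and decreases afterwards. So $f'$ is negative on $(x,\infty)$. On $(0,x)$ it is either positive, or first negative and then positive. Hence $f$ is maximized over $t\ge0$ at $0$ or at $x$. Now $f(0)=0$, and
$$f(x)=\frac{p(e^x-1-x)-x^2}{(p+x)^2}\ge0,$$
so the maximum is at $x$.

Dividing $f(t)\le f(x)$ by $q(t)$ gives $r(t)/(p+t)\ge\ell-f(x)/q(t)$, with equality at $t=x$. Since $q$ is increasing and $f(x)\ge0$, inequality (7) yields
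$$\Delta(t)\ge\frac{r(x)}{p+x}-\frac1{p+1}\tag{9}$$
for all $t>1$ with $t\ge x$. If (8) is an equality, then $f(x)=0$ and (9) holds for all $t>1$.

*Step 2: $\theta\le1/3$.* The continuous function $p(x)(e^x-1-x)-x^2$ is negative at $1.99$ and positive at $2$ (Section 6.2). Let $x^*$ be a root between these points, and let $p=p(x^*)$. The root equation gives $p>0.9$, so Step 1 applies with equality in (8). The right side of (9) equals $\Delta(x^*)$. Thus $x^*$ minimizes $\Delta$.

We have $\Delta^*\le\Delta(2)<0.27131$. Applying (9) with $x=2$ and $p=4/(e^2-3)$ gives $\Delta^*>0.27129$. Since
$$1/q(x^*)<1.159<1+\tfrac23\Delta^*,$$
the supremum is attained at $x^*$ and equals $1/(1+(1-\theta)\Delta^*)$.

Finally, $f(x^*)=0$ gives $\max V=1$ and $\ell=r(x^*)/(p+x^*)$. Hence $U=1+(1-\theta)\Delta^*$, as required.

*Step 3: $\theta=1/2$.* The function $\Delta(x)-2/(e^x-1)$ is negative at $2.12$ and positive at $2.13$. Let $x$ be a root between them. The two entries of the minimum in Definition 2.4 are equal at $x$.

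Put $p=p(x)$. Since $r$ is increasing, $p>1.12/0.555-1>1$. Also $e^x-1-x>5.2>x^2$. Thus Step 1 applies, and (9) gives $\Delta(t)\ge\Delta(x)$ for $t\ge x$. For $t\le x$ we have $q(t)\le q(x)$. So the supremum is attained at $x$ and equals $q(x)$. Moreover,
$$V(x)-qU=(1-q)-\frac q2\Big(\frac r{p+x}-\frac1{p+1}\Big)=(1-q)-\frac q2\Delta(x)=0 .$$
Since $V$ is maximized at $x$, the proof is complete. $\square$

**Proof of Theorem 2.8.** Arbitrary positive scores correspond to $\theta=0$, which Section 2 allows. Lemmas 2.2 and 2.3 do not use the fact that $h$ is a coverage function. We need only replace the linear program and the evaluations of $H$.

Let $M=\max_eJ(\{e\})$, and let $\delta>0$ be small. All marginals of $h$ lie in $[0,M]$, as do $F(O)$ and $P(O)$. By enumeration, we may assume that we know $s=|O|$ and multiples $F_0,P_0$ of $\delta M$ with
$$0\le F(O)-F_0\le\delta M,\qquad0\le P(O)-P_0\le\delta M .$$
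The polytope
$$Q=\{v\in[0,1]^C:\ |v|=s,\ \ w\cdot v\ge sF_0,\ \ \Lambda-c\cdot v\ge P_0\}$$
contains $\mathbf 1_O$. Let $x$ be the stretch chosen for this $s$ in the proof of Theorem 2.7.

For $z\in\mathbb R_{\ge0}^C$, put $G(z)=H(\mathbf 1-e^{-z})$. If $R$ is sampled from $\mathbf 1-e^{-z}$, then $\partial_eG(z)=\mathbb E[h(R\cup\{e\})-h(R)]$. Submodularity and monotonicity give
$$\nabla G(z)\cdot\mathbf 1_O\ge h(O)-G(z).$$
All second partial derivatives of $G$ lie in $[-M,0]$.

Start at $z=0$ and take $T=\lceil xn^2/\delta\rceil$ steps of length $\tau=x/T$. In each step, estimate every partial derivative within $\delta M/n$ by sampling. Then maximize the estimated linear function over $Q$, and add $\tau$ times the maximizer to $z$. By Hoeffding's inequality, polynomially many samples make all estimates correct with probability at least $1-\delta$.

In that event, Taylor's formula shows that each step increases $G$ by at least $\tau(h(O)-G(z)-3\delta M)$. Since $G\ge0$ and $(1-\tau)^T\le e^{-x}$, the final point satisfies
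$$G(z)\ge q\,h(O)-3\delta M .$$

The vector $o=z/x$ is an average of points of $Q$, so $o\in Q$. Its $x$-stretch $y$ dominates $\mathbf 1-e^{-z}$. As $q>3/4$, it follows that $H(y)\ge q\bar h$ for $\bar h=h(O)-4\delta M$.

Round $y$ as in Lemma 2.6, but choose each endpoint at random so that the expectation of $y$ is unchanged. By convexity, the expectation of $\Phi$ does not decrease. The final comparison of two sets uses the oracle. Return the best set found, including all singletons. Lemma 2.2 and Cases i–v of Theorem 2.7 show that, when the estimates are correct, its expected value is at least
$$\alpha J(O)-6\delta M-\Lambda/n .$$
The output always has value at least $M$ and at least $(1-1/n)\Lambda$. Taking $\delta$ small, and enumerating when $n$ is small, gives the claimed ratios.

For the hardness, apply Theorem 3.2 with $K$ so large that $\rho_K\le\rho_\infty+\varepsilon/2$. The oracle for those instances is computable in polynomial time, and all values are bounded by a constant. An expected ratio of $\rho_\infty+\varepsilon$ would therefore exceed the NO value with constant probability on YES instances, and never on NO instances. This would give NP = RP. $\square$

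### 6.2 Numerical Values

Every numerical inequality above is an evaluation of an elementary function at a stated point. The main values are listed below, rounded.

| $x$ | $q(x)$ | $r(x)$ | $\Delta(x)$ | Further value |
|---|---|---|---|---|
| 1.75 | 0.826226 | 2.11806 | 0.27647 | $(r-1-\ln r)/x=0.21004$ |
| 1.99 | 0.863305 | 2.30510 | 0.27130 | $p(x)(e^x-1-x)-x^2=-0.0227$ |
| 2 | 0.864665 | 2.31304 | 0.271302 | $p(x)(e^x-1-x)-x^2=0.0374$ |
| 2.12 | 0.879968 | 2.40918 | 0.27221 | $2/(e^x-1)=0.27281$ |
| 2.13 | 0.881163 | 2.41726 | 0.27235 | $2/(e^x-1)=0.26973$ |

We also use $q(0.213)=0.191844$, $q(0.49525)=0.390581$ and $q(0.566)=0.432208$. For $x=2$ and $p=4/(e^2-3)=0.911358$, the right side of (9) is $0.794487-0.523188$, or about $0.271299$. The final bound in Case iv evaluates to $0.27113$.

### 6.3 Discussion

**6.3.1 Adding a budget.** The guarantee in [13] is stated for a budget $k\ge\lceil(n+1)/2\rceil$, although their problem definition has none. Theorem 3.2 holds under this budget, because its benchmark has at most $n/10$ members.

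The guarantee against such benchmarks also holds under this budget. At level $s\le n/10$, Algorithm 1 produces at most $\lceil2.13s\rceil\le k$ candidates. Against all sets of size at most $k$, rounding $o$ without stretching respects the budget and gives $1-1/e$. We do not determine the exact threshold of that budgeted variant.

**6.3.2 Why five classes?** The relaxation (5) cannot certify $\rho_K$ in general when $K\le4$. Let the candidates be the vertices of a complete graph on an even number of vertices. Let each edge be a data point, supported by its two endpoints. Give all candidates the same score, and set $\lambda_2=0$ and $\lambda_3=\kappa\lambda_1$ with $\kappa=2\sqrt2-2$.

The point $o\equiv1/2$ has value $\lambda_1(1+\kappa/2)+O(1)$. A set that omits a fraction $z$ of the vertices has value $\lambda_1(1-z^2+\kappa z+O(1/n))+O(1)$. As $n$ and $\lambda_1$ grow, the integrality ratio tends to
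$$\frac{1+\kappa^2/4}{1+\kappa/2}=2\sqrt2-2\approx0.8284,$$
the constant of Ageev and Sviridenko [1]. Since $\rho_5<0.8284<\rho_4$, the range $K\ge5$ in Theorem 2.7 is the largest in which comparison with (5) can give $\rho_K$ for all weights and all benchmarks.
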